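# A SHORT CONVERGENCE PROOF FOR ALTERNATING PROJECTIONS IN THE MAX-MIN EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the algorithm of Cai, Peng and Zhang for testing whether a linear combination of symmetric matrices, with coefficients in a compact convex set, can have its smallest eigenvalue at or above a given level. The algorithm alternates between two nearest-point problems. Their main theorem says that, from any admissible combination, the distance between the paired iterates falls strictly until it is optimal, and their difference converges to the optimal difference. We derive the whole theorem from one inequality, obtained by comparing each of the two steps with a trial point and adding the squares. The proof uses no property of a nearest point beyond its definition.

***Index Terms*—** Alternating projections, Optimization methods, Convergence, Eigenvalues and eigenfunctions

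## 1. INTRODUCTION

Positive definite combinations of symmetric matrices are needed in signal processing tasks such as the identification of moving-average processes, and methods for computing them appear in [1][2]. Cai, Peng and Zhang [3] allow a compact convex constraint on the coefficients and any lower bound on the eigenvalues, without assuming that a solution exists. Their main theorem [3, Proposition 2] is the global convergence of an alternating projection method for this problem.

For general convex sets, such results go back to Cheney and Goldstein [4] and to Bauschke and Borwein [5]. The direct proof in [6] and the very short one in [7] both rest on the firm nonexpansiveness of projections. The analyses of alternating minimization in [8][9] rest on first-order optimality conditions. We give a proof that needs neither. Comparing a step with a point on a feasible segment is an old device [10], and it is applied to one of the two variables at a time in [9] and in [3, Appendix B]. Our observation is that applying it to both variables at once, with the same parameter, removes the need for any lemma on projections.

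Section 2 sets up the problem. Section 3 proves the theorem and draws two further conclusions from the same calculation. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. PROBLEM FORMULATION

All matrices are real, symmetric and of size $p\times p$. We write $\langle\mathbf A,\mathbf B\rangle=tr(\mathbf{AB})$ for the inner product, $\|\cdot\|$ for the Frobenius norm, and $\lambda_p(\cdot)$ for the smallest eigenvalue. Given $\sigma\in R$, matrices $\mathbf A_1,\dots,\mathbf A_n$ and a nonempty compact convex set $S\subseteq R^n$, put

$$\mathcal P_\sigma^+\doteq\{\mathbf B\mid\lambda_p(\mathbf B)\ge\sigma\},\qquad \Theta\doteq\Big\{\sum_{k=1}^n\alpha(k)\mathbf A_k\ \Big|\ \alpha\in S\Big\}.$$

The set $\Theta$ is compact and convex. The set $\mathcal P_\sigma^+$ contains $\sigma\mathbf I$, and it is closed and convex because it is defined by the linear inequalities $\mathbf x^T\mathbf B\mathbf x\ge\sigma$ for unit vectors $\mathbf x$. To decide whether the two sets meet, consider the problem

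$$\text{minimize }\|\mathbf B-\mathbf C\|,\qquad \mathbf B\in\mathcal P_\sigma^+,\ \mathbf C\in\Theta. \tag{1}$$

Let $d^*$ be the infimum in (1), and call a pair that attains it *optimal*. The following routine fact is proved in Appendix A.

**Lemma 1:** *An optimal pair exists.*

Hence the sets meet exactly when $d^*=0$.

## 3. ALGORITHM AND ANALYSIS

### 3.1. Optimization Procedure

As in [3, Table 1], choose any $\mathbf C_0\in\Theta$. For $i=0,1,\dots$, let

- $\mathbf B_i$ be a point of $\mathcal P_\sigma^+$ nearest to $\mathbf C_i$;
- $\mathbf C_{i+1}$ be a point of $\Theta$ nearest to $\mathbf B_i$.

These points exist because both sets are closed and nonempty. In [3] they are computed by an eigen-decomposition and a quadratic minimization. We need neither these formulas nor the uniqueness of the points.

Put $\mathbf D_i\doteq\mathbf B_i-\mathbf C_i$ and $d_i\doteq\|\mathbf D_i\|$, so that $d_i$ is the distance from $\mathbf C_i$ to $\mathcal P_\sigma^+$. By the definition of the steps,

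$$d^*\le d_{i+1}\le\|\mathbf B_i-\mathbf C_{i+1}\|\le d_i. \tag{2}$$

Throughout, $L$ is a fixed positive number with $L\ge diam(\Theta)+2d_0$.

### 3.2. Convergence Property

The next statement is the main theorem of [3].

**Proposition 1:** *Let $\mathbf C_0\in\Theta$, let $(\mathbf B^*,\mathbf C^*)$ be any optimal pair, and put $\mathbf D^*\doteq\mathbf B^*-\mathbf C^*$.*

*1) For every $i$, the conditions $\mathbf C_{i+1}=\mathbf C_i$, $d_{i+1}=d_i$ and $d_i=d^*$ are equivalent. In particular, $d_i$ decreases strictly as long as it exceeds $d^*$.*

*2) $\lim_{i\to\infty}d_i=d^*$ and $\lim_{i\to\infty}\|\mathbf D_i-\mathbf D^*\|=0$.*

*Proof:* Let $\mathbf U\doteq\mathbf B^*-\mathbf B_i$ and $\mathbf V\doteq\mathbf C^*-\mathbf C_i$, so that $\mathbf U-\mathbf V=\mathbf D^*-\mathbf D_i$, and let $e\doteq\|\mathbf D^*-\mathbf D_i\|$. Since $\|\mathbf V\|\le diam(\Theta)$ and $e\le2d_0$, each of $\|\mathbf U\|$, $\|\mathbf V\|$ and $e$ is at most $L$.

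For $t\in[0,1]$, convexity gives $\mathbf B_i+t\mathbf U\in\mathcal P_\sigma^+$ and $\mathbf C_i+t\mathbf V\in\Theta$. These trial points do no better than the nearest points $\mathbf B_i$ and $\mathbf C_{i+1}$, so with (2),

$$d_i\le\|\mathbf D_i+t\mathbf U\|,\qquad d_{i+1}\le\|\mathbf D_i-t\mathbf V\|. \tag{3}$$

Squaring and adding,

$$\begin{aligned}d_{i+1}^2-d_i^2&\le 2t\langle\mathbf D_i,\mathbf D^*-\mathbf D_i\rangle+2t^2L^2\\&=-t\,(e^2+d_i^2-d^{*2})+2t^2L^2.\end{aligned} \tag{4}$$

As $d_i\ge d^*$, the choice $t=e^2/(4L^2)$ yields

$$\boxed{\ \|\mathbf D_i-\mathbf D^*\|^4\le 8L^2\,(d_i^2-d_{i+1}^2).\ } \tag{5}$$

1) If $\mathbf C_{i+1}=\mathbf C_i$, then $d_{i+1}=d_i$. If $d_{i+1}=d_i$, then $\mathbf D_i=\mathbf D^*$ by (5), so $d_i=d^*$. If $d_i=d^*$, then equality holds throughout (2), and $(\mathbf B_i,\mathbf C_{i+1})$ is an optimal pair. Applying (5) to this pair gives $\mathbf D_i=\mathbf B_i-\mathbf C_{i+1}$, that is, $\mathbf C_{i+1}=\mathbf C_i$.

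2) By (2) the sequence $d_i$ converges, so the right side of (5) tends to zero. Thus $\mathbf D_i\to\mathbf D^*$, and $d_i=\|\mathbf D_i\|\to d^*$. ■

A sequence has only one limit, so all optimal pairs have the same difference $\mathbf D^*$. This fact, proved separately in [3, Lemma 1], is a by-product here.

If the procedure is started outside $\Theta$, then $\mathbf C_1\in\Theta$, so part 2 still holds and part 1 holds for $i\ge1$. The index $0$ must then be left out: for $p=1$, $\sigma=1$, $\Theta=\{0\}$ and $\mathbf C_0=1/2$, one has $d_0=1/2<1=d_1$.

The proof of the main theorem is now complete, and the remaining propositions are supplements. The first shows how little convexity was used. A set is *star-shaped* about one of its points if it contains the segment from that point to each of its other points. The proof is in Appendix B.

**Proposition 2:** *Replace $\mathcal P_\sigma^+$ by a closed set of matrices and $\Theta$ by a compact one. Suppose that, for some optimal pair $(\mathbf B^*,\mathbf C^*)$, they are star-shaped about $\mathbf B^*$ and $\mathbf C^*$ respectively. Then both parts of Proposition 1 hold for this pair, for every $\mathbf C_0\in\Theta$ and every choice of nearest points.*

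### 3.3. Stop Condition

We return to the convex setting of Section 2. The iteration bounds in [3] depend on a contraction factor that is made explicit there only when $d^*=0$. Another choice of $t$ in (4) gives an explicit bound in all cases, as shown in Appendix C.

**Proposition 3:** *Let $\mathbf C_0\in\Theta$ and $\epsilon>0$.*

*1) For every $i\ge1$, $d_i^2-d^{*2}\le 8L^2/i$.*

*2) Let $i\ge 8L^2/\epsilon^2$. If $d_i\le\epsilon$, then $\lambda_p(\mathbf C_i)\ge\sigma-\epsilon$. If $d_i>\epsilon$, then no $\mathbf C\in\Theta$ has $\lambda_p(\mathbf C)\ge\sigma$.*

The order $1/i$ is known [8][9], and a disjointness test of this kind appears in [7, Corollary 4.3]. We include the statement to show that the short proof still supplies a finite stopping rule.

## 4. COMPARISON WITH EARLIER PROOFS

Table 1 lists what each proof must know about the two steps before its convergence argument begins.

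**Table 1.** Ingredients of the proofs

| Proof | Facts needed about the steps | Convergence argument |
|---|---|---|
| [3] | Obtuse-angle inequality; uniqueness and continuity of projections | Fixed points are optimal; a contraction factor by compactness; parallelogram law |
| [6], attained case | Firm, hence strong, nonexpansiveness; fixed-point lemma of [4] | Distances to a fixed point decrease |
| [7] | Obtuse-angle inequality; firm nonexpansiveness | Telescoping sum |
| [9] | First-order optimality conditions | One trial point; recursion for the objective values |
| Here | Their definition | Inequality (5) |

The shortest earlier proof that we know is that of [7, Proposition 2.1]. It is stated for two compact sets, but it applies equally to (1). Written out from the definitions, it has four stages.

1. For the projection $\Pi$ onto a closed convex set, expand a square along a segment to obtain the obtuse-angle inequality $\langle\mathbf X-\Pi\mathbf X,\mathbf Z-\Pi\mathbf X\rangle\le0$ for $\mathbf Z$ in the set.
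2. Add two such inequalities and expand again to obtain firm nonexpansiveness,
$$\|\Pi\mathbf X-\Pi\mathbf Y\|^2+\|(\mathbf X-\Pi\mathbf X)-(\mathbf Y-\Pi\mathbf Y)\|^2\le\|\mathbf X-\mathbf Y\|^2.$$
3. Apply this to both steps against an optimal pair, and sum over $i$. This gives part 2 of Proposition 1.
4. Prove part 1 by a further argument, for instance from the uniqueness of nearest points.

The calculation (3)–(5) is of the same kind as stage 1 alone, carried out on two segments together, and both parts of the theorem are read off from it. This is the sense in which our proof is simpler. It also does not use stages 1 and 2 implicitly, since it survives in the setting of Proposition 2, where nearest points need not be unique and both inequalities can fail.

For a reader who takes firm nonexpansiveness as known, stage 3 is about as brief as our argument. That route also shows that $\mathbf B_i$ and $\mathbf C_i$ converge separately, and [5][6] cover Hilbert spaces and unattained distances. These statements are not part of the theorem of [3], and we do not claim them.

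The closest argument in method is Both's [9, (5.6) and Lemma 6.2], which treats a much larger class of problems. It moves one block toward a minimizer, handles the other block by its optimality condition, and then optimizes the step length as we do. We make two changes. The second trial point in (3) replaces the optimality condition. The exact expansion in (4) keeps the term $e^2$, which the gradient inequality for convex functions discards, and this term delivers both $\mathbf D_i\to\mathbf D^*$ and part 1.

## 5. CONCLUSION

The convergence theorem of Cai, Peng and Zhang follows from the single inequality (5), which bounds the error of an iteration by the progress made in it. The inequality needs only two trial points and the expansion of two squares. The same calculation gives the uniqueness of the optimal difference and an explicit stopping rule. The convergence statement also extends to a closed set and a compact set that are star-shaped about an optimal pair.

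## 6. REFERENCES

[1] A. Zaidi, "Positive definite combination of symmetric matrices," *IEEE Trans. Signal Processing*, vol. 53, no. 11, pp. 4412–4416, 2005.

[2] L. Tong, Y. Inouye, and R.-W. Liu, "A finite-step global convergence algorithm for the parameter estimation of multichannel MA processes," *IEEE Trans. Signal Processing*, vol. 40, no. 10, pp. 2547–2558, 1992.

[3] Q.-T. Cai, C.-Y. Peng, and C.-S. Zhang, "Analysis of max-min eigenvalue of constrained linear combinations of symmetric matrices," in *Proc. IEEE ICASSP*, 2007.

[4] W. Cheney and A. A. Goldstein, "Proximity maps for convex sets," *Proc. Amer. Math. Soc.*, vol. 10, pp. 448–450, 1959.

[5] H. H. Bauschke and J. M. Borwein, "Dykstra's alternating projection algorithm for two sets," *J. Approximation Theory*, vol. 79, pp. 418–443, 1994.

[6] E. Kopecká and S. Reich, "A note on alternating projections in Hilbert space," *J. Fixed Point Theory Appl.*, vol. 12, pp. 41–47, 2012; arXiv:1702.07239.

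[7] G. Braun, S. Pokutta, and R. Weismantel, "Alternating linear minimization: Revisiting von Neumann's alternating projections," arXiv:2212.02933. Numbering follows the revised version, subtitled "inspired by von Neumann's alternating projections."

[8] A. Beck, "On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes," *SIAM J. Optim.*, vol. 25, no. 1, pp. 185–209, 2015.

[9] J. W. Both, "On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces," arXiv:1911.00404, 2019.

[10] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, pp. 95–110, 1956.

## Appendix

### A. Proof of Lemma 1

The pairs in $\mathcal P_\sigma^+\times\Theta$ with $\|\mathbf B-\mathbf C\|\le d^*+1$ form a nonempty closed set, which is bounded because $\Theta$ is. The continuous function $\|\mathbf B-\mathbf C\|$ attains its minimum on this set. ■

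### B. Proof of Proposition 2

The derivation of (5) used convexity only to place $\mathbf B_i+t\mathbf U$ and $\mathbf C_i+t\mathbf V$ in their sets, and star-shapedness does the same. So (5) holds for the given optimal pair along every run of the procedure. This gives part 2 and the first two implications in part 1, as before.

For the last implication, let $d_i=d^*$. Then $d_{i+1}=d_i$ by (2), and $\mathbf D_i=\mathbf D^*$ by (5). Also $\|\mathbf B_i-\mathbf C_{i+1}\|=d^*$, so $\mathbf B_i$ is a point of the first set nearest to $\mathbf C_{i+1}$. We may therefore start a new run with $(\mathbf B_i,\mathbf C_{i+1})$ as its initial pair. All its distances equal $d^*$, so (5) gives $\mathbf B_i-\mathbf C_{i+1}=\mathbf D^*=\mathbf D_i$. Hence $\mathbf C_{i+1}=\mathbf C_i$. ■

### C. Proof of Proposition 3

1) Put $a_j\doteq d_j^2-d^{*2}$, so that $0\le a_j\le L^2$. In (4) at index $j$, drop the term $-te^2$ and take $t=a_j/(4L^2)$. This gives $a_j-a_{j+1}\ge a_j^2/(8L^2)$. If $a_i=0$ there is nothing to prove. Otherwise $a_0\ge\dots\ge a_i>0$, and for $j<i$,

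$$\frac1{a_{j+1}}-\frac1{a_j}=\frac{a_j-a_{j+1}}{a_ja_{j+1}}\ge\frac{a_j-a_{j+1}}{a_j^2}\ge\frac1{8L^2}.$$

Summing over $j$ gives $1/a_i\ge i/(8L^2)$.

2) For each unit vector $\mathbf x$, we have $\mathbf x^T\mathbf C_i\mathbf x=\mathbf x^T\mathbf B_i\mathbf x-\mathbf x^T\mathbf D_i\mathbf x\ge\sigma-d_i$. This settles the case $d_i\le\epsilon$. If $d_i>\epsilon$, part 1 gives $d^{*2}\ge d_i^2-\epsilon^2>0$, so $\mathcal P_\sigma^+$ and $\Theta$ are disjoint. ■
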